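# Correlation Clustering Beyond Complete Graphs: Cut-Norm Transfer, Adversarial Signs, and Additive Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation clustering has small constant-factor approximations on complete graphs, but only an $O(\log n)$-approximation is known on general graphs. Sampling edges turns the first kind of instance into the second. We show that the approximation ratio nevertheless survives. First, if a weighting $w$ admits an $\alpha$-approximation for all signings, then every weighting $h$, with arbitrary signs, can be clustered in polynomial time at cost $(\alpha+\varepsilon)\mathrm{OPT}+O_\varepsilon(\|h-w\|_\square)$, up to a negligible precision term. On a regular expander with nontrivial eigenvalues bounded by $\lambda$, this gives the complete-graph ratio with additive error $O_\varepsilon(\lambda n)$. Second, on $G(n,p)$ the additive error drops to $O(\varepsilon^{-3}n\log(2+pn))$, for every $p$ and for signs chosen after the graph is seen. Third, a constant ratio holds with no additive error once all positive degrees are at least a constant multiple of $\lambda$ on expanders, or of $\log n$ on random graphs. Under the Unique Games Conjecture, linear dependence on the cut norm is necessary. Under the randomized Exponential Time Hypothesis as well, the random-graph error is optimal up to a $\log\log n$ factor for the worst $p$.

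## 1 Introduction

Correlation clustering (CC) [6] asks for a partition of a signed graph that minimizes the weight of positive pairs separated plus negative pairs joined. On complete graphs with unit weights, PIVOT has ratio 3 [2], and the cluster LP gives 1.387 [15]; see [25] for subsequent work. Pseudometric weights admit ratio $2+\varepsilon$ [13]. For general weights the best known ratio is $O(\log n)$ [12], and the Unique Games Conjecture (UGC) excludes every constant [9].

Shihab, Akter, and Sharma [23] ask which of these guarantees survive sparsification. They prove that $\tilde O(n/\varepsilon^2)$ sampled edges preserve all clustering costs additively, so an $\alpha$-approximation on the sample would transfer to the input. However, the sample is neither complete nor pseudometric, and none of the constant-factor algorithms applies to it. Their rounding algorithm instead uses sampled marginals of an LP solved on the full input, together with triangle witnesses that appear at $n^{3/2}$ samples. This suggests a question that does not mention sampling: *if two weightings have nearly the same cuts, is correlation clustering equally approximable on both?* We prove that it is, for every approximation algorithm and every choice of signs.

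**Contributions.** Table 1 lists the guarantees. We indicate the new step and the borrowed tools for each.

- **A transfer theorem (Section 3).** RESIDUAL-TRANSFER replaces the disagreements of the current clustering by a model on the easy weighting, calls the given algorithm there, and repeats (Theorem 3.3). Finding models by minimax follows the dense model theorem [16, 21]. The new step is a quadratic penalty that charges the modeling error to clustering cost rather than total weight.
- **Cut-norm perturbations (Section 4).** The additive loss is linear in the cut distance (Theorem 4.1). This covers all expanders (Corollary 4.2) and makes the pseudometric edge coresets of [23] solvable without access to the input (Corollary 4.3). The tools are Grothendieck's inequality and polynomial approximation.
- **Adversarially signed samples (Section 4).** On random graphs of average degree $d\ge 2$ the loss is $O_\varepsilon(n\log d)$, whereas the cut norm gives $O_\varepsilon(n\sqrt d)$ (Theorem 4.4). The proof adapts the margin argument of [22].
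- **No additive loss at high positive degree (Section 5).** At the price of a larger constant ratio, only vertices of low positive degree contribute additive error (Theorem 5.1). Concentrating an SDP solution by expansion follows [4].
- **Lower bounds (Section 6).** Neither additive term can be substantially reduced, and the ratio on random graphs cannot beat the ratio on complete graphs (Theorem 6.1). The starting point is the standard reduction from Unique Games to multicut [24].

Table 1: Polynomial-time guarantees. Here $\alpha$ is any ratio achievable on the easy weighting, such as $1.387$ for unit weights, and $W$ is its total weight. Additive constants depend on $\varepsilon$.

| Input | Ratio | Additive term |
|---|---|---|
| Any weighting $h$, any signs | $\alpha+\varepsilon$ | $O(\lVert h-w\rVert_\square)+W/\mathrm{poly}(n)$ |
| $\lambda$-expander, any signs | $\alpha+\varepsilon$ | $O(\lambda n)$ |
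| $G(n,p)$, any signs | $\alpha+\varepsilon$ | $O(n\log(2+pn))$ |
| $m$-edge coreset of a hidden pseudometric instance | $2+\varepsilon$ | $O(W\sqrt{n/m})$ |
| Expander or $G(n,p)$, high positive degrees | $O(1)$ | none |

The closest work is that of Rao et al. [20], who ask for classes of incomplete graphs with guarantees approaching the complete case. They fix the signs first and then keep each edge with probability $p$. From the sample alone, they obtain ratio $O(\log(p^{-2}\log n))$ when the complete instance has polylogarithmic optimum. With access to the complete instance too, they obtain $O(p^{-2}+\log\log n)$. These bounds have no additive term. Ours has the complete-graph ratio at every $p$, and it is multiplicative once $\mathrm{OPT}\gg n\log n$. Makarychev, Makarychev, and Vijayaraghavan [19] treat the complementary model of an arbitrary graph with randomly located errors.

Assadi, Khanna, and Putterman [5] also reuse arbitrary algorithms, by reconstructing a graph from its sketch. Their input is promised to come from a complete instance, and adversarial signs carry no such promise. Query algorithms achieve $3\,\mathrm{OPT}+O(n^3/m)$ when they choose their $m$ pairs [7, 14]. Sparse regularity [11] gives additive schemes, but in time exponential in the inverse relative error. The usual dense model theorem [16, 21] needs exponentially small cut distance to reach a given error. Improving a solution relative to its predecessor appears in [1, 8].

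## 2 Preliminaries

Let $|V|=n$. Vectors are indexed by the unordered pairs of $V$, and products and functions of vectors are entrywise. We write $\langle a,b\rangle=\sum_e a_eb_e$ and $z_+=\max\{z,0\}$. A *weighting* is a vector $w\ge0$, and $W=\|w\|_1$. A graph is identified with its 0/1 weighting.

A *signing* $s$ has entries in $[0,1]$, where 1 means positive and 0 means negative. Fractional signs are allowed except in Sections 5 and 6. For a clustering $\mathcal C$, let $X_{\mathcal C}$ indicate the pairs inside clusters. Then

$$\mathrm{obj}_{w,s}(\mathcal C)=\langle w,|s-X_{\mathcal C}|\rangle,\qquad \mathrm{OPT}_{w,s}=\min_{\mathcal C}\mathrm{obj}_{w,s}(\mathcal C).$$

The cut norm is $\|a\|_\square=\max_{S,T\subseteq V}\big|\sum_{u\in S,\,v\in T,\,u\ne v}a_{uv}\big|$.

Let $\gamma(Z)$ be the least $t$ for which there are vectors $a_u,b_u$ of squared length at most $t$ with $Z_{uv}=a_u\cdot b_v$ for all ordered pairs $u\neq v$. This is a norm whose unit ball is described by a semidefinite program. Tensoring gives $\gamma(YZ)\le\gamma(Y)\gamma(Z)$. Giving each cluster its own basis vector shows $\gamma(X_{\mathcal C})\le1$.

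We use Grothendieck's inequality with constant 2 (see [3]) in the following form. If $\gamma(Z)\le1$, there are random $x,y\in\{\pm1\}^V$ such that

$$Z=2\,\mathbb E[R^{x,y}],\qquad R^{x,y}_{uv}=(x_uy_v+x_vy_u)/2.\tag{1}$$

Since $|\langle a,R^{x,y}\rangle|\le2\|a\|_\square$, it follows that for all $a$ and $Z$,

$$|\langle a,Z\rangle|\le4\gamma(Z)\|a\|_\square.\tag{2}$$

Our test class is

$$\mathcal T=\{Z:\ \gamma(Z)\le4,\ \|Z\|_\infty\le1\}.$$

It is compact, convex, and symmetric. It contains $(X_{\mathcal C}-X_{\mathcal C'})^2$, the indicator of the pairs on which two clusterings differ. In particular it contains $X_{\mathcal C}$, $1-X_{\mathcal C}$, and the all-ones vector.

**Assumption 2.1** (Approximation oracle for $w$). There are a constant $\alpha\ge1$ and an algorithm with the following guarantee. Given a signing $t$ and $\zeta>0$, it runs in time polynomial in the input size and $1/\zeta$. With probability at least $1-\zeta$, it returns a clustering of cost at most $\alpha\,\mathrm{OPT}_{w,t}+\zeta W$.

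**Lemma 2.2** (Fractional signs). *A polynomial-time $\alpha$-approximation for integral signs and unit weights, succeeding with probability at least $1/2$, gives Assumption 2.1 for constant weightings. The same holds for the class of pseudometric weightings.*

The proof is a standard blow-up, as in [10], and appears in Appendix A.

**Example 2.3** (Why the oracle cannot be applied directly). Take a triangle-free $d$-regular graph with all edges positive, so that $\mathrm{OPT}=0$. PIVOT, with missing pairs read as negative, outputs stars and pays more than $dn/2-n$. On an expander, a suitable replacement is the all-positive complete graph with weight $d/n$ on every pair. The next section constructs such a replacement for arbitrary signs.

## 3 Residual Models and the Transfer Theorem

Throughout, $h$ is the input weighting and $w$ is the weighting that has an oracle. The relation we need between them does not involve signs.

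**Definition 3.1** (Modeling). We say that $h$ is *$(\eta,\Delta)$-modeled* by $w$ if

$$\langle h,(Z-\tau-\eta)_+\rangle\le\langle w,(Z-\tau)_++\eta Z^2\rangle+\Delta\quad\text{for all }Z\in\mathcal T,\ \tau\in[0,1],\tag{M1}$$

$$|\langle h-w,Z\rangle|\le\eta\langle w,Z\rangle+\Delta\quad\text{for all 0/1-valued }Z\in\mathcal T.\tag{M2}$$

For $0\le D\le h$, define

$$\mathcal P_D=\{D':0\le D'\le w,\ \|D'\|_1\le\|D\|_1\},\qquad g_D(D')=\max_{Z\in\mathcal T}\big[\langle D-D',Z\rangle-\eta\langle w,Z^2\rangle\big].$$

**Lemma 3.2** (Residual model). *If (M1) holds, then for every $0\le D\le h$ some $D'\in\mathcal P_D$ satisfies $g_D(D')\le\eta\|D\|_1+\Delta$.*

*Proof.* The bracket is affine in $D'$ and concave in $Z$, and both domains are compact and convex. By the minimax theorem, it suffices to find a suitable $D'$ for each fixed $Z$. LP duality gives

$$\max_{D'\in\mathcal P_D}\langle D',Z\rangle=\tau\|D\|_1+\langle w,(Z-\tau)_+\rangle$$

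for a minimizing multiplier $\tau\ge0$. Since $Z\le1$, we may take $\tau\le1$. Using $0\le D\le h$ and then (M1),

$$\langle D,Z\rangle\le(\tau+\eta)\|D\|_1+\langle h,(Z-\tau-\eta)_+\rangle\le\max_{D'\in\mathcal P_D}\langle D',Z\rangle+\eta\langle w,Z^2\rangle+\eta\|D\|_1+\Delta.\qquad\square$$

The function $g_D$ is convex. Its value and a subgradient can be approximated by semidefinite programming. The ellipsoid method therefore minimizes it over $\mathcal P_D$ to any prescribed precision in polynomial time.

**Algorithm 1** RESIDUAL-TRANSFER

**Require:** instance $(h,s)$, weighting $w$ with an $\alpha$-oracle, parameters $\varepsilon,\zeta\in(0,1]$

1. Set $\eta=\varepsilon/(100\alpha^2)$, $k=\lceil\log_2(4/\zeta)\rceil$, and $\xi=\zeta/(24\alpha k)$. Start with any clustering $\mathcal C$.
2. Repeat $k$ times:
   - Form the residual $D=h\,|s-X_{\mathcal C}|$.
   - Find $D'\in\mathcal P_D$ minimizing $g_D$ to within $\xi W$.
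   - Set $t=|X_{\mathcal C}-D'/w|$, with $0/0=0$.
   - Replace $\mathcal C$ by the oracle's output on $(w,t)$ with parameter $\xi$.
3. Return $\mathcal C$.

**Theorem 3.3** (Transfer). *Suppose $w$ satisfies Assumption 2.1 and $h$ is $(\eta,\Delta)$-modeled by $w$, where $\eta=\varepsilon/(100\alpha^2)$. For every signing $s$, Algorithm 1 runs in time polynomial in the input size and $1/\zeta$. With probability at least $1-\zeta$, its output satisfies*

$$\mathrm{obj}_{h,s}(\mathcal C)\le(\alpha+\varepsilon)\,\mathrm{OPT}_{h,s}+13\alpha\Delta+\zeta W.$$

When $Z$ marks the pairs on which two clusterings differ, the penalty $\eta\langle w,Z^2\rangle$ is at most about $\eta$ times the sum of their costs. Each round therefore inherits only an $O(\alpha\eta)$ fraction of the previous cost, and the iteration contracts. The algorithm does not need to know $\Delta$. Appendix A has the proof.

## 4 Cut-Norm Perturbations and Sampled Instances

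It remains to verify Definition 3.1. We do so first for arbitrary weightings and then, with a smaller error, for random ones.

**Theorem 4.1** (Cut-norm transfer). *Suppose $w$ satisfies Assumption 2.1. For every weighting $h$ and signing $s$, with probability at least $1-\zeta$, Algorithm 1 returns a clustering with*

$$\mathrm{obj}_{h,s}(\mathcal C)\le(\alpha+\varepsilon)\,\mathrm{OPT}_{h,s}+C_\varepsilon\|h-w\|_\square+\zeta W,\qquad C_\varepsilon=2^{O(\alpha^6/\varepsilon^3)}.$$

The proof (Appendix B) approximates the hinge in (M1) by a polynomial with error at most $\eta z^2$ at the point $z$. The degree depends only on $\eta$, however small the cut distance is. This is why the loss is linear.

Call a $d$-regular graph, $d\ge1$, a *$\lambda$-expander* if all adjacency eigenvalues except the top one have absolute value at most $\lambda$.

**Corollary 4.2** (Expanders). *Let $\alpha$ be a ratio achievable on unit-weight complete graphs. Every signed $\lambda$-expander can be clustered in randomized polynomial time at cost $(\alpha+\varepsilon)\mathrm{OPT}+O_\varepsilon(\lambda n)$.*

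*Proof.* Take $w\equiv d/n$ and $\zeta=1/n$. The expander mixing lemma gives $\|h-w\|_\square\le\lambda n+d\le2\lambda n$, because $\lambda\ge1$. □

The *$m$-edge coreset* of $(w,s)$ in [23] draws $m$ pairs independently from the distribution $w/W$. Each draw keeps its sign and receives weight $W/m$.

**Corollary 4.3** (Solving the coreset). *Let $w$ be a pseudometric. Given only the $m$-edge coreset of $(w,s)$, a polynomial-time algorithm finds, with probability $1-O(1/n)$, a clustering with*

$$\mathrm{obj}_{w,s}(\mathcal C)\le(2+\varepsilon)\,\mathrm{OPT}_{w,s}+O_\varepsilon\big(W\sqrt{n/m}\big).$$

The algorithm fits a pseudometric to the coreset in cut norm and applies Theorem 4.1 with the oracle from [13] (Appendix B). Any better ratio for pseudometric weights can replace $2+\varepsilon$.

For a random graph of average degree $d$, the cut-norm bound is of order $n\sqrt d$. Definition 3.1 tolerates relative error, which allows a much better bound. Call a random weighting $h$ a *$b$-sample* of $w$ if

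$$\mathbb E\exp\big(\theta\langle h,f\rangle/b\big)\le\exp\big((e^\theta-1)\langle w,f\rangle/b\big)\quad\text{for all }\theta\in\mathbb R\text{ and }0\le f\le1.$$

This is the usual Chernoff estimate. It holds for $G(n,p)$ with $w\equiv p$ and $b=1$, and for the $m$-edge coreset with $b=W/m$. For unit weights it also holds when the $m$ pairs are drawn without replacement [17, Theorem 4].

**Theorem 4.4** (Adversarially signed samples). *Suppose $w$ satisfies Assumption 2.1 and $h$ is a $b$-sample of $w$. Let $d=2+W/(bn)$ and $\zeta=1/(dn)$. With probability at least $1-e^{-n}$ over $h$, the following holds for all signings $s$. With probability at least $1-\zeta$, Algorithm 1 returns a clustering with*

$$\mathrm{obj}_{h,s}(\mathcal C)\le(\alpha+\varepsilon)\,\mathrm{OPT}_{h,s}+O_\alpha(\varepsilon^{-3}\,bn\log d).$$

*In particular, the additive term on $G(n,p)$ is $O(\varepsilon^{-3}n\log(2+pn))$.*

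By (1), each test in $\mathcal T$ is approximated on most pairs by an average of $O(\eta^{-2}\log d)$ sign patterns. A union bound over these averages verifies Definition 3.1. No union bound over signings is needed (Appendix C).

When the signs are fixed before sampling, the guarantee extends to the unseen pairs. This gives a positive result in the sparse edge-observation model of [23], well below the $n^{3/2}$ witness threshold.

**Corollary 4.5** (Passive observation). *Let $\alpha$ be a ratio achievable on unit-weight complete graphs. From the signs of $m$ uniformly random pairs of such an instance, a polynomial-time algorithm finds, with probability $1-O(1/n)$, a clustering whose cost on the full instance is at most*

$$(\alpha+\varepsilon)\,\mathrm{OPT}+O\big(\varepsilon^{-3}(n^3/m)\log(2+m/n)\big).$$

## 5 Multiplicative Guarantees at High Positive Degree

The additive terms above charge every vertex. For a constant ratio, it suffices to charge vertices with few positive edges.

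Let $d^+(u)$ be the positive degree of $u$, and let $e(S,T)$ count the adjacent ordered pairs in $S\times T$. A graph is *$(p,L)$-mixing*, for $L>0$, if

$$\big|e(S,T)-p|S||T|\big|\le\tfrac12p|S||T|+L(|S|+|T|)\quad\text{for all }S,T\subseteq V.$$

**Theorem 5.1** (Localized additive error). *On every signing of a $(p,L)$-mixing graph, a polynomial-time algorithm finds a clustering of cost*

$$O\Big(\mathrm{OPT}+\sum_{u:\ d^+(u)<112L}d^+(u)\Big),$$

*with an absolute implied constant. It is therefore an $O(1)$-approximation on a $\lambda$-expander whose nonzero positive degrees are all at least $56\lambda$. With probability $1-O(n^{-4})$, the same holds for all signings of $G(n,p)$ whose nonzero positive degrees are at least $112(12\ln n+1)$.*

After discarding vertices of small total degree, each optimal cluster is an expander in the positive graph, so the standard SDP maps most of it into a small ball. Mixing forces many edges between any two such clusters, which keeps most of the balls apart. Greedy ball carving then recovers them. Appendix D gives the algorithm and proof.

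## 6 Lower Bounds

An algorithm *achieves a bound on $G(n,p)$* if, with probability at least $0.9$ over the graph, it meets the bound on each signing with probability at least $0.9$. Algorithms in this section are randomized and run in polynomial time. We write $\mathbf 1$ for the unit weighting and $W=\binom n2$.

**Theorem 6.1** (Tightness). *Let $\beta\ge1$ be a constant.*

*(a) Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is $c>0$ such that no algorithm guarantees $\beta\,\mathrm{OPT}+c\|h-\mathbf 1\|_\square$. This holds even when $\|h-\mathbf 1\|_\square\le\theta W$, for any fixed $\theta>0$.*

*(b) Assume UGC and the randomized Exponential Time Hypothesis. There are $c,k>0$ such that, for $p=(\log_2n)^{-k}$, no algorithm achieves $\beta\,\mathrm{OPT}+cn\log n/\log\log n$ on $G(n,p)$.*

*(c) Fix $a\in(0,1)$. If some algorithm achieves $\beta\,\mathrm{OPT}+O(n\log n)$ on $G(n,n^{-a})$, then unit-weight complete graphs admit a $(\beta+\varepsilon)$-approximation for every $\varepsilon>0$.*

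For (b), we reduce a hard instance to degree about $\log n/\log\log n$ and find induced copies of it that cover a constant fraction of a random graph. Part (c) and Theorem 4.4 together show that, allowing additive error $O(n\log n)$, adversarially signed $G(n,n^{-a})$ has exactly the approximation threshold of the complete graph. The proofs are in Appendix E.

## 7 Limitations and Conclusion

The algorithms solve semidefinite programs over all pairs, so they are polynomial but not sublinear. The constant in Theorem 4.1 is exponential in a power of $1/\varepsilon$, and the ratio in Theorem 5.1 is large. Theorem 4.4 needs to know $w$; for hidden pseudometric weights we prove only the slower rate of Corollary 4.3. Theorem 6.1(b) concerns one range of densities and uses adversarial signs. Whether signs fixed before sampling allow a purely multiplicative constant ratio at every density is not settled here.

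Within these limits, the approximability of correlation clustering is determined by the cuts of its weighting. Any approximation algorithm for complete or pseudometric instances extends, with arbitrarily small loss in ratio, to weightings with nearly the same cuts, including those that contain no triangle.

## A Proofs for the Transfer Theorem

*Proof of Lemma 2.2.* Scale a constant weighting to unit weights. Replace each vertex by $r$ copies. A pair of copies of $u\ne v$ has weight $w_{uv}$ and is independently positive with probability $t_{uv}$. Two copies of one vertex form a positive pair, of weight 1 in the unit case and 0 in the pseudometric case. The new instance stays in its class.

Fix a clustering of the copies. Its expected cost on pairs with distinct originals is $r^2$ times the average of $\mathrm{obj}_{w,t}$ over all ways of selecting one copy per vertex. By Hoeffding's inequality, it deviates from this value by more than $\zeta r^2W$ with probability at most $2e^{-2\zeta^2r^2}$. There are at most $(nr)^{nr}$ clusterings. For a suitable $r=\mathrm{poly}(n/\zeta)$, none deviates, except with probability $\zeta/2$.

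On this event, the new optimum is at most $r^2(\mathrm{OPT}_{w,t}+\zeta W)$. Run the approximation algorithm $O(\log(2/\zeta))$ times and keep the best output. Select one copy per vertex by conditional expectations. The resulting cost is at most $\alpha\,\mathrm{OPT}_{w,t}+(\alpha+1)\zeta W$. Rescaling $\zeta$ finishes the proof. □

*Proof of Theorem 3.3.* Write $\mathrm{obj}=\mathrm{obj}_{h,s}$, $\mathrm{OPT}=\mathrm{OPT}_{h,s}$, and $\Delta'=\Delta+\xi W$. All oracle calls succeed with probability at least $1-k\xi\ge1-\zeta$. Assume that they do.

Consider a round that starts from $\mathcal C_0$, of cost $c=\|D\|_1$. The signing $t$ satisfies $w\,|t-X_{\mathcal C_0}|=D'$. For any clustering $\mathcal C$, put $Z=(X_{\mathcal C}-X_{\mathcal C_0})^2$. On pairs with $Z_e=1$ we have $|s-X_{\mathcal C}|=1-|s-X_{\mathcal C_0}|$, and likewise for $t$. Hence

$$\mathrm{obj}(\mathcal C)=\|D\|_1+\langle h,Z\rangle-2\langle D,Z\rangle,\qquad \mathrm{obj}_{w,t}(\mathcal C)=\|D'\|_1+\langle w,Z\rangle-2\langle D',Z\rangle.$$

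Both $Z$ and $-Z$ lie in $\mathcal T$, and $Z^2=Z$. Lemma 3.2 therefore gives

$$|\langle D-D',Z\rangle|\le\eta\langle w,Z\rangle+\eta c+\Delta'.$$

Let $\kappa=\|D\|_1-\|D'\|_1\ge0$. Using (M2),

$$|\mathrm{obj}(\mathcal C)-\kappa-\mathrm{obj}_{w,t}(\mathcal C)|\le3\eta\langle w,Z\rangle+2\eta c+3\Delta'.$$

Condition (M2) also gives $\langle w,Z\rangle\le\frac43(\langle h,Z\rangle+\Delta)$. The triangle inequality gives $\langle h,Z\rangle\le\mathrm{obj}(\mathcal C)+c$. So, with $E=6\eta c+4\Delta'$,

$$|\mathrm{obj}(\mathcal C)-\kappa-\mathrm{obj}_{w,t}(\mathcal C)|\le4\eta\,\mathrm{obj}(\mathcal C)+E\quad\text{for every }\mathcal C.\tag{3}$$

Apply (3) to the oracle's output $\mathcal C_1$ and to an optimum of $(h,s)$:

$$(1-4\eta)\,\mathrm{obj}(\mathcal C_1)\le\kappa+E+\xi W+\alpha\big((1+4\eta)\mathrm{OPT}-\kappa+E\big).$$

The terms in $\kappa$ sum to at most zero. Since $\eta\le1/100$, we obtain

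$$\mathrm{obj}(\mathcal C_1)\le\alpha(1+9\eta)\,\mathrm{OPT}+\rho c+10\alpha\Delta',\qquad\rho=13\alpha\eta\le0.13.$$

The initial cost is at most $\|h\|_1\le2W+\Delta$, by (M2) with the all-ones vector. Also $(1+9\eta)/(1-\rho)\le1+26\alpha\eta$. After $k$ rounds the cost is therefore at most

$$(\alpha+26\alpha^2\eta)\,\mathrm{OPT}+12\alpha\Delta'+\tfrac\zeta4(2W+\Delta)\le(\alpha+\varepsilon)\,\mathrm{OPT}+13\alpha\Delta+\zeta W.\qquad\square$$

## B Proofs for Cut-Norm Perturbations

*Proof of Theorem 4.1.* By Theorem 3.3, it suffices to verify Definition 3.1 with $\Delta=2^{O(\eta^{-3})}\|h-w\|_\square$. Condition (M2) follows from (2).

For (M1), fix $\tau$ and put $a=\tau+\eta$. Define $\psi$ on $[-1,1]$ by $\psi(z)=(z-a)/z^2$ for $z>a$ and $\psi(z)=0$ otherwise. It is continuous and takes values in $[0,1/\eta]$. For $z>a$,

$$|\psi'(z)|=|2a-z|/z^3\le\eta^{-2}.$$

Jackson's theorem approximates a $\Lambda$-Lipschitz function on $[-1,1]$ to within $O(\Lambda/r)$ by a polynomial of degree $r$. After an upward shift, it gives a polynomial $q(z)=\sum_jq_jz^j$ of degree $r=O(\eta^{-3})$ with $\psi\le q\le\psi+\eta$ on $[-1,1]$.

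The Chebyshev coefficients of $q$ have absolute value at most $2\max|q|\le4/\eta$. The absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Thus $\sum_j|q_j|\le2^{O(\eta^{-3})}$.

Let $\varphi(z)=z^2q(z)$. On $[-1,1]$,

$$(z-\tau-\eta)_+\le\varphi(z)\le(z-\tau)_++\eta z^2.$$

For $Z\in\mathcal T$, submultiplicativity gives $\gamma(\varphi(Z))\le\sum_j|q_j|4^{j+2}\le2^{O(\eta^{-3})}$. Since $h,w\ge0$, inequality (2) yields

$$\langle h,(Z-\tau-\eta)_+\rangle\le\langle h,\varphi(Z)\rangle\le\langle w,\varphi(Z)\rangle+\Delta\le\langle w,(Z-\tau)_++\eta Z^2\rangle+\Delta.\qquad\square$$

*Proof of Corollary 4.3.* Let $h$ be the coreset weighting and let $f\in\{\mathbf 1,s,1-s\}$. Each cut sum of $hf$ is a sum of $m$ independent variables in $[0,2W/m]$. By Hoeffding's inequality and a union bound over the $4^n$ choices of $S,T$, with probability at least $1-e^{-n}$,

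$$\|(h-w)f\|_\square\le4W\sqrt{n/m}\quad\text{for all three }f.$$

Now $\mathrm{obj}_{w,s}(\mathcal C)=\langle ws,1-X_{\mathcal C}\rangle+\langle w(1-s),X_{\mathcal C}\rangle$, and likewise for $h$. By (2),

$$|\mathrm{obj}_{h,s}(\mathcal C)-\mathrm{obj}_{w,s}(\mathcal C)|\le48W\sqrt{n/m}\quad\text{for every }\mathcal C.\tag{4}$$

This version of the coreset bound of [23] holds for arbitrary weights.

Let $\|a\|_*=\max_{\gamma(Z)\le1}\langle a,Z\rangle$. Inequality (2) gives $\|a\|_*\le4\|a\|_\square$. Testing against $Z_{uv}=(1_S(u)1_T(v)+1_S(v)1_T(u))/2$ gives $\|a\|_\square\le2\|a\|_*$.

Minimizing $\|h-w'\|_*$ over pseudometrics $w'$ is a semidefinite program, and $w$ is feasible. We thus find in polynomial time a pseudometric $w'$ with $\|h-w'\|_\square=O(W\sqrt{n/m})$. We may assume $m\ge n$, since the claim is otherwise trivial, so $\|w'\|_1=O(W)$.

By [13, Theorem 1.1], pseudometric instances have a polynomial-time $(2+\varepsilon/2)$-approximation that succeeds with high probability. Lemma 2.2 turns it into an oracle for $w'$. Apply Theorem 4.1 with accuracy $\varepsilon/2$ and $\zeta=1/m$, and then use (4) for the output and for an optimum. □

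## C Proofs for Sampled Instances

Let $h$ be a $b$-sample of $w$. For $0<\theta\le1$ we have $e^{\pm\theta}-1\le\pm\theta+\theta^2$. Markov's inequality then shows that, for each fixed $0\le f\le1$ and $x>0$,

$$\Pr\big[\,|\langle h-w,f\rangle|>\theta\langle w,f\rangle+bx/\theta\,\big]\le2e^{-x}.\tag{5}$$

**Lemma C.1** (Samples are modeled). *Let $0<\eta\le1$ and $d\ge2+W/(bn)$. With probability at least $1-e^{-n}$, $h$ is $(\eta,\Delta)$-modeled by $w$ with $\Delta=O(\eta^{-3}bn\log d)$.*

*Proof.* Let $r=\lceil2048\,\eta^{-2}\ln(2d)\rceil$. Let $\mathcal N$ be the set of all vectors $\frac8r\sum_{i=1}^rR^{x_i,y_i}$ with $x_i,y_i\in\{\pm1\}^V$. Then $|\mathcal N|\le4^{nr}$.

By (1), each $Z\in\mathcal T$ equals $8\,\mathbb E[R^{x,y}]$ for some distribution. Taking $r$ independent draws gives a random $\tilde Z\in\mathcal N$. By Hoeffding's inequality, for every pair $e$,

$$\Pr\big[\,|\tilde Z_e-Z_e|>\eta/4\,\big]\le2e^{-r\eta^2/2048}\le1/d.\tag{6}$$

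Let $\mathcal F$ consist of the all-ones vector, the indicators $1[Y>1/2]$, and the vectors $\min\{1,(Y-\sigma)_+\}$. Here $Y$ ranges over $\mathcal N$, and $\sigma$ over the multiples of $\eta/4$ in $[0,2]$. Apply (5) with $\theta=\eta/4$ and $x=n+\ln(2|\mathcal F|)$. With probability at least $1-e^{-n}$,

$$|\langle h-w,f\rangle|\le\tfrac\eta4\langle w,f\rangle+\Delta_0,\qquad\Delta_0=O(\eta^{-3}bn\log d),\tag{7}$$

for all $f\in\mathcal F$, and hence for all $f$ in the convex hull of $\mathcal F$. Fix such an $h$. In particular, $\|h\|_1\le2W+\Delta_0$.

For (M1), fix $Z$ and $\tau$, and choose a grid point $\sigma\in[\tau+\eta/2,\tau+3\eta/4]$. Let $f=\mathbb E\min\{1,(\tilde Z-\sigma)_+\}$. By (6),

$$(Z-\tau-\eta)_+-1/d\le f\le(Z-\tau-\eta/4)_++1/d.$$

Since $Z\le1$, we have $(1+\eta/4)(Z-\tau-\eta/4)_+\le(Z-\tau)_+$. So (7) gives

$$\langle h,(Z-\tau-\eta)_+\rangle\le\langle w,(Z-\tau)_+\rangle+(\|h\|_1+2W)/d+\Delta_0.$$

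For (M2), let $Z\in\mathcal T$ be 0/1-valued, and take $f=\mathbb E\,1[\tilde Z>1/2]$. Then $\|f-Z\|_\infty\le1/d$, and (7) gives

$$|\langle h-w,Z\rangle|\le\tfrac\eta4\langle w,Z\rangle+(\|h\|_1+2W)/d+\Delta_0.$$

Since $W/d\le bn$, both error terms are $O(\eta^{-3}bn\log d)$. □

*Proof of Theorem 4.4.* The event in Lemma C.1 does not depend on the signing. On that event, apply Theorem 3.3 and note that $\zeta W\le b$. □

*Proof of Corollary 4.5.* For a fixed signing $s$, the weighting $hs$ is a $b$-sample of $ws$, and $h(1-s)$ is a $b$-sample of $w(1-s)$. Apply Lemma C.1 to both, and use (M2) with $1-X_{\mathcal C}$ and $X_{\mathcal C}$ respectively. With probability at least $1-2e^{-n}$,

$$|\mathrm{obj}_{h,s}(\mathcal C)-\mathrm{obj}_{w,s}(\mathcal C)|\le\eta\,\mathrm{obj}_{w,s}(\mathcal C)+O(\eta^{-3}bn\log d)\quad\text{for every }\mathcal C.\tag{8}$$

Take $w=\mathbf 1$ and $b=\binom n2/m$. Algorithm 1 reads signs only on the support of $h$. Combine Theorem 4.4 with (8) and rescale $\varepsilon$. □

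## D Proof of the Localized Guarantee

*Proof of Theorem 5.1.* A $\lambda$-expander is $(d/n,\lambda/2)$-mixing by the expander mixing lemma. For $G(n,p)$, apply (5) to $e(S,T)/2$ with $\theta=1/2$ and $x=3(|S|+|T|)\ln n$. The mean of $e(S,T)$ is $p|S||T|-p|S\cap T|$. A union bound over nonempty $S,T$ shows that the graph is $(p,12\ln n+1)$-mixing with probability $1-O(n^{-4})$. It remains to prove the main bound.

Write $\mathrm{vol}(S)=\sum_{u\in S}d^+(u)$. Call $u$ *heavy* if $d^+(u)\ge112L$. Let $B$ be $\mathrm{OPT}$ plus the volume of the non-heavy vertices.

**The algorithm.** If the components of the positive graph have cost zero, return them. Otherwise $\mathrm{OPT}\ge1$, and we proceed as follows.

1. Find unit vectors $x_u$ with nonnegative inner products that minimize
$$\sum_{uv\text{ positive}}(1-x_u\cdot x_v)+\sum_{uv\text{ negative}}x_u\cdot x_v$$
to within additive error 1. The value is at most $2\,\mathrm{OPT}$. Distances below are between these vectors.
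2. Among unclustered vertices, choose $v$ maximizing the unclustered volume within distance $1/10$. Make the unclustered vertices within distance $1/5$ of $v$ a cluster. Repeat until none remain.
3. Minimize $\sum_ud^+(u)y_u+\sum z_{uv}$ over $y,z\ge0$, subject to $y_u+y_v+z_{uv}\ge1$ for each negative edge inside a cluster. Make every $u$ with $y_u\ge1/3$ a singleton.

**A consequence of mixing.** Let $S,T$ be disjoint, with $|S|\le|T|$ and every vertex of $S$ heavy. Then

$$e(S,S)\le\mathrm{vol}(S)/8\quad\text{or}\quad e(S,S)\le7e(S,T).\tag{9}$$

Indeed, if $p|S|\le8L$, then $e(S,S)\le14L|S|\le\mathrm{vol}(S)/8$. Otherwise $e(S,S)\le\frac74p|S|^2$, while $e(S,T)\ge\frac12p|S||T|-2L|T|\ge\frac14p|S|^2$.

**Expanding cores.** To *close* a set, repeatedly add any vertex that sends more than $2/3$ of its positive edges into it. Adding $u$ decreases the number of positive boundary edges by at least $d^+(u)/3$. Closing therefore multiplies the volume by at most 4.

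Fix an optimal clustering $\mathcal C^*$. Take the non-heavy vertices and the vertices $u$ incident to more than $d^+(u)/64$ disagreements of $\mathcal C^*$. Close this set to obtain $R_1$. Then $\mathrm{vol}(R_1)=O(B)$.

A *core* is a nonempty set $C\setminus R_1$ with $C\in\mathcal C^*$. Inside its core, a vertex $u$ has at least $(1/3-1/64)d^+(u)\ge d^+(u)/4$ positive edges and at most $d^+(u)/64$ negative edges.

Split a core into $S,T$ with $|S|\le|T|$. We have $e(S,S)+e(S,T)\ge\mathrm{vol}(S)/4$, so (9) gives $e(S,T)\ge\mathrm{vol}(S)/32$. At least $\mathrm{vol}(S)/64$ of these edges are positive. Thus the positive graph on each core $K$ has conductance at least $1/64$ with respect to $\mathrm{vol}$.

Let $c_K$ be the volume-weighted mean of the vectors of $K$. Cheeger's inequality, applied in each coordinate, gives

$$\sum_{u\in K}d^+(u)\|x_u-c_K\|^2\le2^{13}\sum_{\text{positive }uv\subseteq K}\|x_u-x_v\|^2.$$

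The right sides sum to $O(\mathrm{OPT})$. Hence the core vertices farther than $1/20$ from their mean have total volume $O(\mathrm{OPT})$. Add them to $R_1$ and close again, obtaining $R_2$ with $\mathrm{vol}(R_2)=O(B)$.

**Separated kernels.** A *kernel* is a nonempty set $C\setminus R_2$ with $C\in\mathcal C^*$. Each kernel $K$ has diameter at most $1/10$ and, as before, satisfies $e(K,K)\ge\mathrm{vol}(K)/4>0$. Order the kernels by nondecreasing size. By (9), $e(K,K')\ge\mathrm{vol}(K)/28$ for every later kernel $K'$.

Call $K$ *crowded* if one of its points is within $2/5$ of a point of a later kernel $K'$. All distances between $K$ and $K'$ are then at most $3/5$. So each edge between them is either positive and cut by $\mathcal C^*$, or negative and contributes at least $1/2$ to the SDP value. Distinct crowded kernels give disjoint sets of edges. Their total volume is therefore $O(\mathrm{OPT})$.

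Let $J$ be the union of $R_2$ and the crowded kernels, so $\mathrm{vol}(J)=O(B)$. A ball of radius $1/5$ meets at most one uncrowded kernel.

**Rounding.** Let $K$ be an uncrowded kernel, and let $v$ be the center of the first cluster in step 2 that meets it. Let $A$ be the set of then-unclustered vertices within $1/10$ of $v$. All of $K$ was unclustered at that time, so the greedy choice gives $\mathrm{vol}(A)\ge\mathrm{vol}(K)$.

If $A$ meets $K$, the cluster contains $K$. Otherwise $A\subseteq J$. The sets $A$ for distinct kernels lie in distinct clusters, so the uncrowded kernels that get split have total volume at most $\mathrm{vol}(J)$. Add them to $J$ to obtain $J'$.

Every kernel outside $J'$ now lies in one cluster, and no cluster contains two of them. Step 2 therefore cuts at most $\mathrm{vol}(J')+\mathrm{OPT}$ positive edges. Taking $y=1_{J'}$ shows that the LP in step 3 has value at most $\mathrm{vol}(J')+\mathrm{OPT}$.

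Every negative edge left inside a cluster after step 3 has $z_{uv}>1/3$. These edges and the newly cut positive edges together number at most three times the LP value. The final cost is at most $4(\mathrm{vol}(J')+\mathrm{OPT})=O(B)$. □

## E Lower-Bound Proofs

We use the following result of [18]. Under UGC, for each $\delta>0$ there is $q$ such that this problem is NP-hard: given equations $x_u-x_v=a\pmod q$ of total weight 1, distinguish maximum satisfied weight at least $1-\delta$ from at most $\delta$.

We may assume $u\ne v$ in every equation. If equations with $u=v$ have weight above $2\delta$, they decide the instance. Otherwise we delete them and adjust $\delta$.

**Lemma E.1** (Gap instances, cf. [24]). *Under UGC, for each $\delta\in(0,1/5]$ there is $q$ such that it is NP-hard to distinguish $\mathrm{OPT}(F)\le\delta/q$ (YES) from $\mathrm{OPT}(F)\ge1/(5q)$ (NO), for CC instances $F$ of total weight 1.*

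*Proof.* Create vertices $(u,i)$ for $i\in\mathbb Z_q$, and call them the fiber of $u$. An equation $x_u-x_v=a$ of weight $\pi$ contributes $q$ positive pairs $\{(u,i),(v,i-a)\}$, each of weight $\pi/q$. Let $\nu_u$ be the weight of the equations containing $u$. Each pair inside the fiber of $u$ is negative, with weight $\nu_u/q$. The total weight is $q$, and we divide by $q$ at the end.

An assignment satisfying weight $1-\delta$ gives the clusters $\{(u,x_u+j)\}_u$ for $j\in\mathbb Z_q$. Their cost is at most $\delta$.

Conversely, take a clustering of cost $\kappa$, and isolate both ends of every violated negative pair. Vertex $(u,i)$ has positive weight $\nu_u/q$, so the new cost is at most $2\kappa$. Each cluster now meets each fiber at most once.

Order the clusters randomly, and let $x_u$ be the label in the earliest cluster that meets the fiber of $u$. Suppose a fraction $\mu$ of an equation's pairs is cut. Its two fibers meet at most $(1+\mu)q$ clusters, and $(1-\mu)q$ of them contain an uncut pair of the equation. So it is satisfied with probability at least $(1-\mu)/(1+\mu)\ge1-2\mu$. The expected satisfied weight is at least $1-4\kappa$. In the NO case this forces $\kappa\ge(1-\delta)/4\ge1/5$. □

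For parts (a) and (b), fix $\delta=1/(100\beta)$ and let $F$ be a gap instance with $N_0$ vertices.

*Proof of Theorem 6.1(a).* Scale $F$ to total weight $M=\binom{N_0}2$. Take $t\ge4/\theta$ disjoint copies, and make all pairs between copies negative with weight 1. Then

$$\|h-\mathbf 1\|_\square\le2\|h-\mathbf 1\|_1\le4tM\le\theta W.$$

The optimum is $tM\cdot\mathrm{OPT}(F)$. With $c=1/(40q)$, the algorithm pays at most $0.11\,tM/q$ in the YES case. In the NO case every clustering costs at least $0.2\,tM/q$. The algorithm would therefore decide the gap problem. □

*Proof of Theorem 6.1(b).* Obtain $F$ from a 3-SAT formula on $\ell$ variables, so $N_0=\ell^{O(1)}$. Put $r=\lceil\sqrt\ell\rceil$, and choose an integer constant $k$ such that $N=r^k\ge4r^2N_0$. Set

$$n=2^r,\qquad p=\frac1N,\qquad\Lambda=\Big\lfloor\frac r{4k\log_2r}\Big\rfloor,\qquad g=\Big\lfloor\frac{\delta\Lambda}{1000q}\Big\rfloor,\qquad m=gN.$$

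Then $p=(\log_2n)^{-k}$, $p^\Lambda\ge n^{-1/4}$, and $g=\Theta(\log n/\log\log n)$.

*Degree reduction.* Replace each vertex of $F$, of weighted degree $\nu$, by at least $\nu N/4+N/(4N_0)$ copies, using $N$ copies in total. This is possible because the weighted degrees sum to 2 and $N\ge4N_0$. Spread the weight of each pair evenly over the corresponding pairs of copies. Selecting a random copy of each vertex shows that the optimum is unchanged. Each vertex now has weighted degree at most $4/N$, and each pair has weight at most $16N_0/N^2$.

Draw $m$ pairs according to weight. By (4), the resulting unit-weight multigraph has optimum $m(\mathrm{OPT}(F)\pm o(1))$ with probability $1-o(1)$.

Delete every draw whose pair is repeated or has an endpoint of degree above $\Lambda$. A given draw is deleted with probability at most

$$16gN_0/N+8g/\Lambda\le o(1)+0.008\,\delta/q.$$

By Markov's inequality, with probability at least $0.99$ we delete at most $\delta m/q$ draws. We are left with a simple signed graph $F'$ on $N$ vertices, of maximum degree at most $\Lambda$. Its optimum is at most $2\delta m/q$ in the YES case and at least $m/(6q)$ in the NO case.

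*Embedding.* Draw $H\sim G(n,p)$ independently of $F'$. Let $t=\lfloor n/(2N)\rfloor$, and fix disjoint vertex sets $V_1,\dots,V_N$ of size $2t$. We build $t$ disjoint induced copies of $F'$ in $N$ stages. In stage $i$, each partial copy in turn takes an unused vertex of $V_i$ that has exactly the required adjacencies to its first $i-1$ vertices.

Each such choice examines only pairs not examined before. It has at least $t$ candidates, and each works independently with probability at least $p^\Lambda(1-p)^N\ge n^{-1/4}/4$. All choices therefore succeed with probability at least $1-n\exp(-tn^{-1/4}/4)=1-o(1)$.

Sign each copy as in $F'$, and make every other edge of $H$ negative. Then $\mathrm{OPT}(H)=t\cdot\mathrm{OPT}(F')$, and $tm=\Theta(n\log n/\log\log n)$. In the YES case the algorithm pays at most

$$\frac{tm}{50q}+\frac{cn\log n}{\log\log n},$$

which is below $tm/(6q)$ for small enough $c$. In the NO case every clustering costs at least $tm/(6q)$. This decides the formula with probability above $2/3$ in time $2^{O(\sqrt\ell)}$, contradicting the randomized Exponential Time Hypothesis. □

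*Proof of Theorem 6.1(c).* Let $G$ be a unit-weight complete instance on $N$ vertices. We may assume $\mathrm{OPT}(G)\ge1$. Replace each vertex by $t$ mutually positive copies, and let $n=Nt$ and $p=n^{-a}$. Choose $t=N^{O(1)}$ large enough that $n\log n=o(pt^2)$.

Draw $H\sim G(n,p)$, give it the inherited signs $s$, and run the algorithm. Apply (8) with $w\equiv p$ and a small constant $\eta$. The output satisfies

$$\mathrm{obj}_{w,s}(\mathcal C)\le\big(\beta+O(\beta\eta)+o(1)\big)\,pt^2\,\mathrm{OPT}(G).$$

Selecting one copy per vertex by conditional expectations gives a clustering of $G$ of cost at most $\mathrm{obj}_{w,s}(\mathcal C)/(pt^2)$. This is at most $(\beta+\varepsilon)\mathrm{OPT}(G)$ for small $\eta$ and large $N$. □
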